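# The Pair Localization Length at the Band Center of the Lloyd Chain Is Logarithmically Singular in the Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two particles with a constant on-site interaction $U$ are studied at zero total energy in a chain with a Cauchy random potential. Their localization length $L_2$ is defined from the averaged logarithm of the end-to-end pair Green function. For any fixed disorder, we prove that $L_2$ is half the one particle length $L_1$ at $U=0$, and that $L_2-L_1/2=(\ln 1/|U|)^{-2+o(1)}$ as $U\to0$. A weak interaction of either sign therefore increases $L_2$, by more than any power of $|U|$. At $U=0$, the correction to $1/L_2$ in a chain of $n$ sites has size $n^{-2/3+o(1)}$.

---

A particle in a disordered chain is localized on a length which depends on its energy and equals $L_1$ at the band center. For two interacting particles (TIP), Shepelyansky [1] and Imry [2] predicted a larger length $L_2$, with an enhancement proportional to $U^2$. Numerical results for the Green function [3] suggested instead $L_2/L_1\approx1/2+c|U|L_1$. Weinmann and Pichard [4] reconciled the two laws using level statistics at the scale $L_1$. In their picture a very weak interaction couples levels only in pairs, so that $L_2$ starts from $L_1/2$ linearly in $|U|$.

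Later work found other reasons for a linear law [5] and refined the numerics [6]. However, the value $L_1/2$ at $U=0$ was disputed [7], and so was the enhancement itself [8]. The rigorous localization theorems [9] bound decay lengths from above. We know of no earlier proof that a constant interaction increases $L_2$.

These studies describe the onset of the enhancement by a power of $|U|$. We ask whether it is a power at all when the length of the chain is sent to infinity first. We use Lloyd's model [10]. The one particle Hamiltonian $h$ acts on $\{1,\dots,n\}$, with hopping $1$ and independent potentials $V_x$ of density $W/\pi(v^2+W^2)$. Then $1/L_1=\gamma:=\operatorname{arsinh}(W/2)$. With $P$ the projector on doubly occupied sites, set
$$H=h\otimes1+1\otimes h+UP,\qquad G=-H^{-1},\qquad F=\langle 1,1|G|n,n\rangle .$$
In the spirit of Refs. [3,7], $1/L_2$ denotes any limit point of $-n^{-1}\mathbb E\ln|F|$. We call $X_n=\mathbb E\ln|F|+2\gamma n$ the *excess*.

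**Theorem.** *Fix $W>0$.*

*(i) For $U=0$ and all large $n$,*
$$n^{1/3}\ln^{-30}n\le X_n\le n^{1/3}\ln^{30}n .$$

*(ii) There is $U_0(W)>0$ such that, for $0<|U|<U_0$ and $K=\ln(1/|U|)$,*
$$K^{-2}\ln^{-90}K\le\liminf_{n\to\infty}\frac{X_n}n\le\limsup_{n\to\infty}\frac{X_n}n\le K^{-2}\ln^{30}K .$$

A heuristic picture explains the exponents. Free particles cross the chain with energies $z$ and $-z$. Relative to $z=0$, the logarithm of their amplitude has mean of order $-nz^2$ and fluctuations of order $\sqrt{n|z|}$. The best $z$ gains $n^{1/3}$, as for a Brownian motion with parabolic drift [11]. The interaction lets the pair change $z$ at a price of order $K$. It pays to do so every $K^3$ sites, which gains $K^{-2}$ per site. For two coupled channels, such switching is known to give a $1/K$ singularity [12,13], in particular for the localization length of coupled chains [14]. Here the channels form a continuum.

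The difficulty is to exclude cancellations. We first establish one particle estimates and the upper bounds. We then prove the gain on one segment, and finally join the segments.

Throughout, $K$ is large and $|U|\le e^{-K}$. When $U=0$ we take $K=n^{1/3}$. Constants $c,C$ depend only on $W$. All chains have $n\ge K^3$ sites, and a chain is *short* if $n\le K^{10000}$. We put
$$\varepsilon=K^{-2}\ln^{29}K,\qquad \ell=\ln^7n .$$

We begin with one particle, allowing complex potentials. Write $g(z)=(z-h)^{-1}$, and $p_I(z)=\det(z-h_I)$ for an interval $I$. For $a\le b$ one has $g_{ab}=p_{<a}\,p_{>b}/p$. If $h'-h$ has rank $r$ and norm at most $n^C$, and $\|g(z)\|\le n^C$, then
$$|\det(z-h')|\le n^{Cr}|\det(z-h)|. \tag{1}$$

Let $m(z)$ be the root of $m+1/m=z+iW$ with $|m|<1$, and let $\gamma(z)=-\ln|m(z)|$. Then $4\cosh\gamma(z)=|z+iW-2|+|z+iW+2|$. Hence, for $|\operatorname{Im}z|\le W/2$,
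$$c\min(|z|^2,1)-C(\operatorname{Im}z)^2\le\gamma(z)+\gamma(-z)-2\gamma\le C|z|^2. \tag{2}$$

The Cauchy law is the exit law from the lower half plane of a Brownian motion started at $-iW$. A *reference chain of level* $\eta\in[0,W/2]$ has independent potentials, each equal to $-iW$ or to the exit point of such a motion from a domain in $\{\operatorname{Im}v<-\eta\}$. We call $z$ *admissible* if $\operatorname{Im}z\ge-\eta+n^{-20}$ and $|z|\le n^{20}$.

**Lemma 1.** *Let $\xi_I(z)=\ln|p_I(z)|-|I|\gamma(z)$ in a reference chain. For admissible $z$, $\mathbb E\xi_I(z)=O(1)$. With probability at least $1-e^{-c\ln^2n}$, for all $I$ and all admissible $z,z'$,*
$$|\xi_I(z)|\le\ell\sqrt{|I|},\qquad|\xi_I(z)-\xi_I(z')|\le\ell\sqrt{1+|I|\min(|z-z'|,1)}. \tag{3}$$
*The same bounds hold in $L^4$.*

*Proof.* The function $\ln|p_I(z)|$ is harmonic in each potential. Its mean is therefore its value at $V\equiv-iW$, which is $|I|\gamma(z)+O(1)$. It is also a conditional expectation of the same function with all motions run to the line $\operatorname{Im}v=-\eta$. For moment bounds we may thus shift $z$ by $i\eta$ and assume real Cauchy potentials.

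As a function of one potential, $\xi_I$ is a constant plus $\ln|w-V_x|$. The centered $L^k$ norm of this is $O(k)$, uniformly in $w$. Burkholder's inequality bounds the centered norm of $\xi_I$ by $Ck^2\sqrt{|I|}$.

For the difference, we may assume $t=|z-z'|+1/n<1$. Put $\varphi(E)=\ln|(z-E)/(z'-E)|$ and divide $I$ into blocks $J$ of length $\lceil1/t\rceil$, the last possibly shorter. The total variation of $\varphi$ is $O(\ln n)$. By interlacing, $\operatorname{tr}\varphi(h_I)$ equals $\operatorname{tr}\varphi(h_J)+O(\ln n)$ plus a term independent of the potentials in $J$.

We use the generalized Minami estimate [15]: for independent potentials of bounded density, the number of eigenvalues of $h_J$ in an interval of length $s$ has $k$-th factorial moment at most $(Cs|J|)^k$. Since $|\varphi(E)|\le C\ln n\,\min(1,t/|E-\operatorname{Re}z|)$, a dyadic sum gives $\|\operatorname{tr}\varphi(h_J)\|_k\le Ck\ln^2n$. Burkholder's inequality over blocks bounds the centered norm of the difference by $Ck^2\ln^2n\sqrt{1+|I|t}$.

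Take $k=\ln^2n$ and a union bound over intervals and a grid of mesh $n^{-C}$. ∎

A chain satisfying (3) is called *regular*. Put
$$q_I=|p_I(i/n)|,\qquad q=q_{[1,n]},\qquad\Theta(b)=e^{\varepsilon b}q_{[1,b]}^{-2}.$$

We turn to the TIP Hamiltonian. Let $G_0$ be $G$ at $U=0$ and $A=PG_0P$. The standard formulas [3,6,7] are
$$G_0=\frac1{2\pi i}\oint g(z)\otimes g(-z)\,dz,\qquad PGP=A(1-UA)^{-1}, \tag{4}$$
$$G=G_0+G_0P(U+U^2PGP)PG_0. \tag{5}$$
The cycle winds once around $\operatorname{spec}h$ and not around $-\operatorname{spec}h$.

**Lemma 2.** *Let $h$ be obtained from a short regular reference chain by changing at most $C(1+|I|K^{-3})$ potentials in each interval $I$. Assume all potentials are bounded by $n^{10}$. Suppose the cycle has length at most $n^C$ and each of its points satisfies one of the following:*

*(a) $\pm z$ are admissible, $|\operatorname{Im}z|\le1/K$ and $\|g(\pm z)\|\le n^C$;*

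*(b) $\pm z$ are at distance at least $\ln K$ from all potentials.*

*Then $|A(a,b)|\le e^{K/3}\Theta(b)/\Theta(a)$ for all $a,b$, where $\Theta$ belongs to the reference chain.*

*Proof.* Let $I=[a,b]$ contain $r$ changed sites. Detaching $I$ and restoring its potentials, (1) gives $|g_{ab}(z)|\le n^{C(1+r)}/|p_I(z)|$ in case (a), with $p_I$ the reference polynomial. With $t=\min(|z|,1)$, Eqs. (2) and (3) give
$$\ln\frac{q_I^2}{|p_I(z)p_I(-z)|}\le C\ell\sqrt{1+|I|t}-c|I|t^2+\frac{C|I|}{K^2}\le C\ell^{4/3}|I|^{1/3}+\frac{C|I|}{K^2}\le\frac K4+\frac{\varepsilon|I|}2 .$$
In case (b), the Neumann series gives $|g_{ab}(z)g_{ab}(-z)|\le Ce^{-4\gamma|I|}\le e^{o(K)}q_I^{-2}$.

By (1), $\ln q_I$ is additive up to $O(\ln n)$. This proves the claim for $a\le b$. The other entries follow by symmetry, since (3) gives $\Theta(b)/\Theta(a)\le e^{o(K)}$ for $a\le b$. ∎

Call a matrix *tame* if its entries are bounded by $e^{K/2}\Theta(b)/\Theta(a)$. Since $n|U|e^{K/2}\le1/2$, the Neumann series shows that $A(1-UA)^{-1}/2$ is tame whenever $A$ is. In particular, Lemma 2 implies
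$$\ln|F|\le2\varepsilon n-2\ln q. \tag{6}$$

*Proof of the upper bounds.* Take real Cauchy potentials. Shifting all of them by $t$ moves every TIP level by $2t$ and changes their joint density by a factor at most $e^{n|t|/W}$. Hence $\mathbb P(\|G\|>s)\le Cn^3/s$. The same holds for $G_0$, and after cutting the middle bond.

Outside an event of probability $O(n^{-6})$, these norms are at most $n^9$, the potentials are at most $n^{10}$, and the chain is regular. By Cauchy–Schwarz, the exceptional event contributes $O(1)$ to the expectations below.

As cycle take the boundary of the $n^{-10}$-neighborhood of the spectrum. Replace $\pm z$ by $\pm\operatorname{Re}z+i\max(|\operatorname{Im}z|,n^{-11})$. In modulus, this does not decrease the numerator of $g_{ab}$ and at most doubles its denominator. The proof of Lemma 2 applies at the new points. Thus (6) holds for short chains, which gives the upper bound in (i).

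Write $Q$ for quantities of order $\ell\sqrt n$. For any $n$, the same cycle and (3) give $|G_0(\mathbf a,\mathbf b)|\le e^{Q-\gamma|\mathbf a-\mathbf b|_1}$. By (5),
$$|G(\mathbf a,\mathbf b)|\le e^Q\big(e^{-\gamma|\mathbf a-\mathbf b|_1}+e^{-\gamma|a_1-a_2|-\gamma|b_1-b_2|}\big). \tag{7}$$
Weight each entry by $e^{\gamma(b_1+b_2-a_1-a_2)}$. Let $\mathcal N$ be the maximum of $1$ and the moduli of the weighted entries of $G$. By (7), entries with $\min\mathbf b\le\max\mathbf a+1$ have weighted size at most $e^Q$.

Cut the middle bond, with $\Gamma$ the removed hopping, so that $G=G^c+G^c(\Gamma+\Gamma G\Gamma)G^c$. The blocks of $G^c$ obey (7), and those with one particle on each side obey the bound for $G_0$. The middle factor only joins configurations with a particle next to the cut, so its weighted size is at most $e^Q$. Likewise, the first factor can exceed $e^Q$ only with both particles on the left, and the last only with both on the right. Therefore
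$$\mathbb E\ln\mathcal N_n\le\mathbb E\ln\mathcal N_{\lfloor n/2\rfloor}+\mathbb E\ln\mathcal N_{\lceil n/2\rceil}+C\ell\sqrt n .$$
For short chains, (5) and tameness give $\mathbb E\ln\mathcal N_n\le\varepsilon n+K+Q$. Halving down to lengths of order $K^5$ yields $\limsup X_n/n\le2\varepsilon$. ∎

For the lower bounds we use absorbing potentials. The function $\ln|F|$ is subharmonic in each potential in the lower half plane. Hence **stopping the Brownian motions earlier can only decrease $\mathbb E\ln|F|$.**

Let $\mu(\eta,R)$ be the exit law from $\{\operatorname{Im}v<-\eta,\ |v|<R\}$, where $R\le n$. From now on $\eta=K^{-2}$. A *standard chain* has potentials $-iW$ at both ends and law $\mu(\eta,R)$ elsewhere. Its excess $X(n,R)$ is at most $X_n$.

Take $\beta=2\varepsilon$ for a short chain, or $\beta=3\gamma$ for any chain. A regular standard chain satisfies $\ln|F|\le\beta n-2\ln q$. This follows from (6), using a large half circle, or from $\|G\|\le1/\eta$. We call $\mathcal D=\beta n-X$ the *deficit*.

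We shall also use $\operatorname{Var}\ln|F|\le n^C$ for independent potentials which are constant or have laws $\mu$. This follows from the Efron–Stein inequality, because $F$ is rational of degree at most $2n$ in each potential and $\sup_w\operatorname{Var}_\mu\ln|V-w|\le C\ln^2n$.

Two tools are needed. The first inserts prescribed potentials. A *pattern* is a random triple of values in the domain of $\mu(\eta,R)$. It has *cost* $\chi$ if the exit law of three independent motions started from it has density at most $\chi$ with respect to $\mu^{\otimes3}$. Harnack's inequality and the Poisson formula give these costs per site:

- $C\Lambda$ for the value $-i\Lambda$, if $W\le\Lambda\le R/2$;
- $C\Lambda$ for $\lambda-iW$ with $\lambda$ uniform on $[\Lambda,2\Lambda]$, if $W\le\Lambda\le R/10$;
- $C/y$ for $x-iy$, if $|x|\le1$ and $2\eta\le y\le W$.

**Lemma 3.** *In the interior of a standard chain, take $k$ disjoint intervals, each containing $b$ disjoint triples of consecutive sites. In each interval put a pattern of cost $\chi$ on a uniformly chosen triple. The laws of the patterns may depend on the Brownian paths outside these intervals. If $b\ge\chi k^2n^{0.03}$, the deficit $\tilde{\mathcal D}$ of the new chain satisfies*
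$$\mathcal D\le(1+n^{-0.005})(\tilde{\mathcal D}+Ck\ln n).$$

*Proof.* Run the motions from the patterns to the boundary. This can only decrease $\tilde{\mathcal D}$. The resulting law has density $Z=\prod_jZ_j$ with respect to the standard one. Given the outside paths, each $Z_j$ is an average of $b$ independent variables in $[0,\chi]$ of mean one.

Hence $\mathbb EZ^2\le2$ and $\mathbb P(Z_j<1-t)\le e^{-bt^2/2\chi}$. It follows that $Z\ge1-n^{-0.01}$ outside an event of probability at most $ke^{-n^{0.01}/2}$.

The variable $\Xi=\beta n-2\ln q-\ln|F|$ is nonnegative on regular chains, is always at least $-n^2$, and has variance at most $n^C$. Cauchy–Schwarz on the exceptional events gives $\mathbb E\Xi\le(1+n^{-0.005})(\mathbb EZ\Xi+1)$. Finally, harmonicity and (1) show that $\ln q$ has mean $\gamma n+O(k\ln n)$ under both laws. ∎

The second tool is a form of the classical two-constants theorem.

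**Lemma 4.** *For small $\rho$ there is a probability measure $\nu$ on $[\rho,1/4]$ with the following property. If $\Phi$ is analytic in the unit polydisc of dimension $d\le3$ and $|\Phi|\le e^M$, then*
$$M-\int\ln|\Phi|\,d\nu^{\otimes d}\le(1+C\sqrt\rho)\,(M-\ln|\Phi(s)|)\qquad\text{whenever }\max_j|s_j|\le\rho^2 .$$

*Proof.* By Beurling's estimate, the slit $[\rho,1/4]$ has harmonic measure $1-O(\sqrt\rho)$ from $0$ in the disc. Normalize this measure to obtain $\nu$. By Harnack's inequality, harmonic measure from $s_j$ dominates $(1-C\sqrt\rho)\nu$. Apply this in each variable to the nonnegative superharmonic function $M-\ln|\Phi|$. ∎

We can now prove the gain on one segment. Two narrow resonances will select the energies of the particles.

**Lemma 5.** *If $K^3\le n\le K^{3.01}$ and $n^{0.24}\le R\le n$, then $X(n,R)\ge n^{1/3}\ln^{-28}n$.*

*Proof.* Set
$$z_0=n^{-1/3}\ln^{-14}n,\qquad\eta_1=z_0/\ln n,\qquad\eta_2=n^{-0.4},\qquad n'=\lceil n^{0.9}\rceil,\qquad\rho=n^{-1/40}.$$
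The reference chain has potentials $-iW$ on its first and last $n'$ sites, and law $\mu(\eta_1,R)$ in between. For this chain put $f(z)=|p(z)p(-z)|^{-1}$.

*Step 1: one of two channels gains.* Let $Y=\ln f(z_0)-\ln f(2z_0)$. Divide the middle part into blocks $J$ of $2\lceil\ln^2n\rceil+1$ sites. Independence gives
$$\operatorname{Var}Y\ge\sum_J\operatorname{Var}\mathbb E[Y|V_J].$$
By harmonicity, $\mathbb E[Y|V_J]$ is $Y$ with all other potentials set to $-iW$. Work in that chain. Let $x$ be the center of $J$, let $z\in\{\pm z_0,\pm2z_0\}$, and write $p_j=p_{[1,j]}(z)$.

Put $\pi_j=p_j-m(z)p_{j-1}$. Since $\operatorname{Im}(p_j/p_{j-1})\ge0$ and $\operatorname{Im}m\le-c$, we have $|\pi_j|\asymp|p_j|+|p_{j-1}|$. At $V_j=-iW$ one has $\pi_j=\pi_{j-1}/m$. So $\ln|\pi_j|-j\gamma(z)$ is a martingale whose increments have bounded variance. Kolmogorov's inequality on dyadic ranges of $x-j$ gives, with probability at least $1/2$ and for all four energies,
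$$|p_j|\le Ce^{-\gamma(x-j)/2}(|p_{x-3}|+|p_{x-4}|),\qquad j\le x-3 .$$
With conditional probability at least $c$, also $|p_{x-2}|\ge c(|p_{x-3}|+|p_{x-4}|)$ and $|V_{x-1}|$ exceeds a large constant. Then $u_j=p_{j-1}/p_{x-1}$ satisfies $|u_j|\le c_0e^{-\gamma(x-j)/2}$ for $j<x$, with $c_0$ any prescribed small constant.

The left self-energy $\Sigma_L=u_{x-1}$ obeys
$$\Sigma_L(z)-\Sigma_L(z')=(z'-z)\sum_ju_j(z)u_j(z'),\qquad|\operatorname{Im}\Sigma_L|=\sum_j|\operatorname{Im}V_j||u_j|^2 .$$
The same argument applies independently on the right of $x$. With probability $1-o(1)$, all potentials in $J$ lie on the line $\operatorname{Im}v=-\eta_1$. So with probability at least $c$, the function $\phi=z-\Sigma_L-\Sigma_R$ satisfies, at the four energies,
$$|\phi|\le1,\qquad|\operatorname{Im}\phi|\le\eta_1,\qquad|\phi(z)-\phi(z')|\asymp|z-z'| .$$

The part of $Y$ depending on $V_x$ is
$$\ln\frac{|\phi(2z_0)-V_x|\,|\phi(-2z_0)-V_x|}{|\phi(z_0)-V_x|\,|\phi(-z_0)-V_x|}.$$
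It is $o(1)$ for $|V_x|\ge2$. It exceeds $1$ when $|V_x-\phi(z_0)|\le3\eta_1$, which has probability at least $c\eta_1$. Thus $\operatorname{Var}Y\ge cnz_0\ln^{-3}n$.

The $L^4$ bound of Lemma 1 and Hölder's inequality now give $\mathbb E|Y|\ge\sqrt{nz_0}\ln^{-19}n$. Choose $\zeta\in\{z_0,2z_0\}$ to maximize $f$. By (2),
$$\mathbb E\ln f(\zeta)+2\gamma n\ge\tfrac12\mathbb E|Y|-Cnz_0^2\ge n^{1/3}\ln^{-27}n. \tag{8}$$

*Step 2: two resonances.* In each end zone, away from its extreme sites, insert the pattern
$$\big(\lambda-iW,\ \ \omega+1/\lambda+1/\lambda',\ \ \lambda'-iW\big),$$
with $\lambda,\lambda'$ independent and uniform on $[n^{0.2},2n^{0.2}]$. On the left take $\omega=\omega_1=\zeta-i\eta_1s/10$, with $s$ of law $\nu$. On the right take $\omega=\omega_2=-\zeta-i\eta_2$.

The cost is at most $Cn^{0.8}$, so Lemma 3 applies. After insertion, stop the other motions at the reference values. Fix a regular reference chain and all data except $s$, which now ranges over the closed unit disc. Let $x,y$ be the centers of the patterns, and write $\hat p$ for the polynomials of the resulting chain.

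For $\operatorname{Im}z\ge-\eta_1/2$, the chain with $x,y$ deleted has resolvent of norm at most $2/\eta_1$. Consider the Schur complement of $z-h$ on $\{x,y\}$. A barrier $\lambda-iW$ contributes a bounded self-energy, equal to $-1/\lambda+O(\eta_2)$ for bounded $z$. For such $z$ the diagonal entries are therefore $z-\omega_j+O(\eta_2)$. The off-diagonal entry is $O(e^{-cn})$, by (1) and (3).

By Rouché's theorem, $h$ has exactly two eigenvalues in this half plane, $E_j=\omega_j+O(\eta_2)$. Moreover $\|g(z)\|\le n^C$ there, outside discs of radius $C\eta_2$ around the $\omega_j$. The only sum of two eigenvalues which can vanish is
$$\sigma(s)=E_1+E_2=-i\eta_1s/10+O(\eta_2).$$
It has one simple zero $s_0=O(\eta_2/\eta_1)$. Consequently
$$A(s)=A_1(s)+\frac{vv^T}{s-s_0},\qquad v(w)\propto\psi_1(w)\psi_2(w),$$
where $A_1$ is analytic and $\psi_1,\psi_2$ are the two eigenvectors at $s_0$.

For $|s|=1$ choose the following cycle. Follow the real axis, pass above $\pm\zeta$ on half circles of radius $\eta_1/3$, and close below at radius $3n$. Subtract circles of radius $\eta_1/100$ around $-E_1$ and $-E_2$. Lemma 2 applies to this cycle. Cauchy's formula and the maximum principle then show that $vv^T$ and $A_1(s)$ are tame.

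Put $\tilde v=(1-UA_1)^{-1}v$. The rank one formula reads
$$F=[A_1(1-UA_1)^{-1}](1,n)+\frac{\tilde v(1)\tilde v(n)}{s-s_0-Uv^T\tilde v},$$
and tameness gives $|Uv^T\tilde v|\le e^{-K/3}$. Define $\Phi=(s-s_0-Uv^T\tilde v)F$. This function is analytic and bounded by $e^M$, where $M=2\varepsilon n-2\ln q$. On the support of $\nu$ we have $|\Phi|\le|F|$. The prefactor vanishes at a point $s_1$ with $|s_1|\le\rho^2$, and there $\Phi=\tilde v(1)\tilde v(n)$.

*Step 3: the interaction cannot cancel the residue.* Evaluate $E_1=-E_2$ at $s_0$. Tameness gives
$$|\tilde v(1)-v(1)|\le e^{-K/3}\max_w\Theta(w)|v(w)| .$$
The eigenvalue equation gives $\psi_j(w)=\psi_j(1)\hat p_{<w}(E_j)$. For $w\le10n'$, Eqs. (1)–(3) therefore imply
$$\ln\big(\Theta(w)|v(w)/v(1)|\big)\le\varepsilon w+Cwz_0^2+C\ell\sqrt{1+wz_0}=o(K).$$
For $w>10n'$, the Schur complement gives $|\psi_1(w)|\le n^C|\psi_1(x)|\le e^{2\gamma n'}|\psi_1(1)|$. Also $|\psi_2(w)/\psi_2(1)|\le e^{1.1\gamma w}$ and $\Theta(w)\le e^{-1.9\gamma w}$, so the same logarithm is negative.

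Hence $\tilde v(1)=(1+o(1))v(1)$, and symmetrically at $n$. Taking the residue in (4),
$$|v(1)v(n)|=\frac2{|\sigma'(s_0)\,\hat p'(E_1)\,\hat p'(-E_1)|}\ge n^{-C}f(E_1).$$
Here we used (1) and Cauchy's estimate on circles of radius $n^{-3}$. Since $E_1=\zeta+O(\eta_2)$, Eq. (3) and the smoothness of the even function $\gamma(z)+\gamma(-z)$ give $\ln f(E_1)\ge\ln f(\zeta)-n^{0.31}$.

We also have $M-\ln f(\zeta)\le3\varepsilon n$ and $\varepsilon n\le n^{1/3+0.003}$. Lemma 4 yields
$$\int\ln|F|\,d\nu\ge\ln f(\zeta)-n^{0.33}.$$
This holds on regular chains for either fixed value of $\zeta$. The variance bound then shows that the left side has second moment at most $n^C$, so irregular chains contribute $o(1)$ to its mean. The loss in Lemma 3 is $O(n^{1/3-0.002})$. Equation (8) completes the proof. ∎

Taking $K=n^{1/3}$ in Lemma 5 completes part (i) of the theorem.

It remains to join segments, and only here is $U\ne0$ needed. A *junction* consists of three sites with potentials
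$$(t_1,v,t_2)=-ir\,(4/s_1,\ 8/s_2,\ 12/s_3),$$
where the $s_j$ are independent with law $\nu$.

**Lemma 6.** *Let $|U|=e^{-K}$. Consider a chain of length $n$ made of standard chains of cutoff $R=r\ge\sqrt K$, each of length at least $K^3$, joined by $k$ junctions. Assume $12r/\rho\le n$. If removing one junction leaves chains with deficits $\mathcal D_L,\mathcal D_R$, defined with the same $\beta$, then*
$$\mathcal D\le(1+C\sqrt\rho)(\mathcal D_L+\mathcal D_R+2K+Ck^2\ln n).$$

*Proof. Step 1: an exact identity.* Expand $F$ successively in $1/t_1$, $1/t_2$ and $1/v$. We claim that
$$\text{the coefficient of }t_1^{-2}t_2^{-2}v^{-9}\text{ is }-2U^2F_LF_R. \tag{9}$$

Let $d$ be the last site of the left chain and $\psi=G_L|1,1\rangle$. Write $\langle O\rangle_L=\psi^T(O\otimes1)|d,d\rangle$, and define $\langle\cdot\rangle_R$ symmetrically.

Eliminating the configurations with a particle on a barrier $t_j$ gives a hopping $-1/t_j$ across it. A simultaneous transfer of both particles is of order $t_j^{-3}$. At order $t_1^{-2}t_2^{-2}$, each particle therefore crosses each barrier exactly once. With $u=U/2$, the coefficient is $-2\langle\kappa(v)\rangle_{L\otimes R}$, where
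$$\kappa(v)=\frac1{(v+h_L)(v+h_R)}\left[\frac1{v+u}+\frac1{h_L+h_R}\right].$$
In the first term the particles meet on the central site. In the second, one leaves it before the other arrives. Direct calculation shows that the odd part factorizes:
$$\frac{\kappa(v)-\kappa(-v)}2=\frac v{v^2-u^2}\cdot\frac{h_L+u}{v^2-h_L^2}\cdot\frac{h_R+u}{v^2-h_R^2}.$$

The wave $\psi$ is symmetric, and $\psi^TH_L\xi=0$ whenever $\xi$ vanishes at $(1,1)$. Let $h_1,h_2$ denote $h_L$ acting on either particle. Choose in turn $\xi=|d,d\rangle$, $|d-1,d\rangle$ and $(h_1^2-h_1h_2+h_2^2)|d,d\rangle$. With $\psi'=\psi(d-1,d-1)$, this gives
$$\langle h_L\rangle_L=-uF_L,\qquad\langle h_L^2\rangle_L=V_d^2F_L-\psi',\qquad\langle h_L^3\rangle_L=-u\big[(V_d^2+2)F_L-\psi'\big].$$
Therefore
$$\Big\langle\frac{h_L+u}{v^2-h_L^2}\Big\rangle_L=-UF_Lv^{-4}+O(v^{-6}).$$
The same holds on the right, which proves (9).

*Step 2: analytic continuation.* Let $B$ be the set of all junction sites. Let the three variables of the chosen junction be complex, with $0<|s_j|\le1$. Let $H'$ be the restriction of $H$ to configurations with at most one particle in $B$.

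Eliminating the configurations with exactly one particle in $B$ gives a correction of norm $O(1/r)$. It acts only where a particle occupies a site of potential $-iW$ next to a junction. The resulting operator still has imaginary part at most $-\eta$, so $\|H'^{-1}\|\le C/\eta$.

Call the potentials *separated* if $|V_b+V_{b'}|\ge4r$ for all $b,b'\in B$. In that case, eliminating all configurations with a particle in $B$ gives $\|G\|\le C/\eta$ in the same way.

Put $\Delta=\det H/\det H'$. By Schur's formula, $\Delta$ and $\Delta F$ are determinants of size at most $|B|^2+1$. Their entries are $O(1/\eta)$, apart from diagonal terms $V_b+V_{b'}$. Hence
$$\Phi=(s_1s_2s_3)^{2|B|}\Delta F$$
is bounded and extends analytically to the polydisc. Moreover $|\Phi|\le n^{Ck^2}|F|$.

On the torus $|s_j|=1$ the potentials are separated, because the other junction values lie on $-i[16r,\infty)$. One particle elimination gives $\|g(z)\|\le C/\eta$ for $|z|\le2r$ and $\operatorname{Im}z\ge0$. For a short chain we can thus apply Lemma 2, with reference potentials $-iW$ on $B$. The cycle is the boundary of the lower half disc of radius $2r$, together with the boundary of the $r$-neighborhood of $\{V_b:b\in B\}$. For irregular chains, or when $\beta=3\gamma$, we use $\|G\|\le C/\eta$ instead.

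By the maximum principle, $|\Phi|\le e^M$ on the polydisc, where $M$ is independent of $s$ and
$$\mathbb EM=(\beta-2\gamma)n+O(k^2\ln n).$$

The potentials are also separated throughout the region $|t_1|\ge2|t_2|\ge4|v|\ge4n^2$. So (9) is a Laurent coefficient on the torus where these inequalities are equalities. That torus lies in $\{\max|s_j|\le\rho^2\}$. On it, $|1/\Delta|=|\det(G|_{B\times B})|\le n^{Ck^2}$. By Cauchy's estimate, some point of it satisfies
$$|\Phi|\ge n^{-Ck^2}U^2|F_LF_R| .$$
Apply Lemma 4 and take expectations. ∎

*Proof of the lower bound in (ii).* Put
$$N_0=K^3\ln^{90}K,\qquad N_{j+1}=N_j^{1.01},\qquad R_j=N_j^{1/4}.$$
Suppose that $X(n,R_j)\ge\alpha_jn$ for $N_j\le n\le4N_j$, with $0\le\alpha_j\le\varepsilon$. Lemma 5 gives this for $j=0$, with $\alpha_0=cK^{-2}\ln^{-88}K$.

Take a standard chain with cutoff $R_{j+1}$ and length $N_{j+1}\le n\le N_j^{1.03}$. Divide it equally by $k\le N_j^{0.03}$ points, with spacing between $2N_j$ and $3N_j$. In an interval of length $N_j/2$ around each point, insert a junction with $r=R_j$ and $\rho=24R_j/R_{j+1}$.

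The cost is at most $CR_{j+1}^3\le N_j^{0.76}$, so Lemma 3 applies. Next stop the other motions, at $-iW$ on sites adjacent to junctions and at cutoff $R_j$ elsewhere. The pieces become standard chains with lengths in $[N_j,4N_j]$.

Apply Lemma 6 repeatedly, always at the middle junction. The depth is $O(\ln N_j)$ and $\sqrt\rho=O(N_j^{-1/800})$, so
$$\beta-\frac{X(n,R_{j+1})}n\le(1+N_j^{-0.001})\Big(\beta-\alpha_j+\frac{2K}{N_j}+N_j^{-0.9}\Big).$$
Thus $X(n,R_{j+1})\ge\alpha_{j+1}n$ throughout this range of $n$, with
$$\alpha_{j+1}=\alpha_j-\beta N_j^{-0.001}-4K/N_j-2N_j^{-0.9}.$$
Use $\beta=2\varepsilon$ while $N_j^{1.03}\le K^{10000}$, and $\beta=3\gamma$ afterwards. The losses sum to at most
$$C\big(\varepsilon K^{-0.003}+K^{-9}+K^{-2}\ln^{-90}K+K^{-2.7}\big)\le\alpha_0/2 .$$
The induction therefore continues for all $j$. Its ranges cover all large $n$, so $\liminf X_n/n\ge\alpha_0/2$. ∎

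We close with the consequences for the scaling picture of Ref. [4]. In the Lloyd chain at zero energy, its starting value $L_1/2$ is exact. Part (i) shows that finite chains overestimate this value and approach it only as $n^{-2/3+o(1)}$. This may bear on the discrepancy reported in Ref. [7].

The linear onset does not hold in this model. The leading correction is produced on lengths of order $\ln^3(1/|U|)$, which an argument at the fixed scale $L_1$ does not reach. Our threshold $U_0$ is extremely small, so the theorem does not conflict with a linear law at intermediate $U$. The proof uses the Cauchy law in an essential way, and we have not treated the box distribution of Ref. [4] or other energies.

To summarize, at the band center of the Lloyd chain every sufficiently weak constant interaction enhances the pair localization length, and $L_2-L_1/2=(\ln1/|U|)^{-2+o(1)}$.

---

[1] D. L. Shepelyansky, Phys. Rev. Lett. **73**, 2607 (1994).

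[2] Y. Imry, Europhys. Lett. **30**, 405 (1995).

[3] F. von Oppen, T. Wettig and J. Müller, Phys. Rev. Lett. **76**, 491 (1996).

[4] D. Weinmann and J.-L. Pichard, *Level Statistics and Localization for Two Interacting Particles in a Random Potential*, arXiv:cond-mat/9602004.

[5] Ph. Jacquod, D. L. Shepelyansky and O. P. Sushkov, Phys. Rev. Lett. **78**, 923 (1997).

[6] K. M. Frahm, Eur. Phys. J. B **10**, 371 (1999); **89**, 115 (2016).

[7] P. H. Song and D. Kim, Phys. Rev. B **56**, 12217 (1997); P. H. Song and F. von Oppen, arXiv:cond-mat/9806303.

[8] R. A. Römer and M. Schreiber, Phys. Rev. Lett. **78**, 515 (1997).

[9] V. Chulaevsky and Y. Suhov, Commun. Math. Phys. **289**, 701 (2009); M. Aizenman and S. Warzel, Commun. Math. Phys. **290**, 903 (2009).

[10] P. Lloyd, J. Phys. C **2**, 1717 (1969); D. J. Thouless, J. Phys. C **5**, 77 (1972).

[11] P. Groeneboom, Probab. Theory Relat. Fields **81**, 79 (1989).

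[12] B. Derrida and H. J. Hilhorst, J. Phys. A **16**, 2641 (1983).

[13] H. Daido, Prog. Theor. Phys. **72**, 853 (1984).

[14] R. Zillmer and A. Pikovsky, Europhys. Lett. **60**, 889 (2002).

[15] G. M. Graf and A. Vaghi, Lett. Math. Phys. **79**, 17 (2007); J.-M. Combes, F. Germinet and A. Klein, J. Stat. Phys. **135**, 201 (2009).
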